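\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Adaptive Tracking of Euler-Lagrange Systems with State and Input
Constraints: A Short Proof under Two Implicit Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Ghosh and Bhasin states that a saturated adaptive controller
makes an uncertain Euler-Lagrange (E-L) system track a reference
asymptotically within prescribed state and input bounds. This paper gives a
short proof of all its conclusions, under standard regularity and two
conditions that the original argument uses but its statement does not list.
The filtered error must start inside the barrier, and two adaptive gains
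must sum to the inverse inertia matrix (here, only during saturation). We
keep the original Lyapunov function and obtain both the state constraints
and tracking from one averaging inequality. Neither a barrier invariance
lemma nor Barbalat's lemma is needed, and the range of the filter gain widens
from $(0,(\sqrt5-1)/2)$ to $(0,1]$. Two scalar examples show that the
statement is false if either condition is dropped.
\end{abstract}

\section{Introduction}

A mechanical system with unknown parameters often has to follow a trajectory
while its position, velocity and torque stay within given limits. These
requirements compete, since holding the state inside its limits may take
more torque than is available.

State limits can be handled by a barrier Lyapunov function (BLF), such as
the logarithmic one of Tee, Ge and Tay \cite{TGT}. For torque limits,
K\'arason and Annaswamy \cite{KA} use an auxiliary error that removes the
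effect of saturation from the adaptation. Ghosh and Bhasin combined the two
devices, first for linear plants \cite{GBlin} and then for E-L systems
\cite{GB}, assuming that some feasible input exists. Chattopadhyay, Sukumar
and Natarajan \cite{CSN} point out that such an assumption comes with no
test, and obtain a verifiable condition for linear plants by modifying the
reference. Berger \cite{Berger} instead widens the error bounds during
saturation.

Our subject is Theorem~1 of \cite{GB}. The only proof of it known to us is
the original one. After a Lyapunov computation, that proof invokes the
invariance lemma of \cite{TGT} and derives the state bounds through a
quadratic condition on the filter gain. It then bounds the derivative of the
filtered error, applies Barbalat's lemma, and returns through the filter to
the tracking error.

The contribution of this paper is a shorter route from the same Lyapunov
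function. The squared tracking error, suitably scaled, is at most a weighted
average of its initial value and past squared filtered errors. This one
inequality gives the position bound, the velocity bound and tracking. The
tools are classical. Filter bounds of this type appear in
\cite[Ch.~7]{SL}, and tracking is deduced from a square-integrable filtered
error in \cite{OS}. For the velocity error we differentiate a power of the
signal, an idea from \cite{Tao}; see also \cite{FW}.

One qualification is essential. The proof in \cite{GB} uses an initial
condition and a gain identity that do not follow from its numbered
assumptions and update laws. We state them as (C1) and (C2), the second in a
weakened form, and prove every conclusion under them. We do not prove the
statement without them: Section~IV shows that it is then false.

\section{Problem Formulation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.
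Solutions are locally absolutely continuous, and relations involving
derivatives hold almost everywhere. The model and the numbered assumptions
are those of \cite{GB}.

\subsection{Problem Statement}

The plant is
\begin{equation}\label{plant}
M(q)\ddot q+V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)=\tau ,
\end{equation}
with position $q\in\mathbb R^n$, input $\tau\in\mathbb R^n$, known inertia
$M$, and unknown Coriolis, gravity and friction terms. For a reference $q_d$
and a gain $\alpha>0$, put
\[
e=q-q_d,\qquad r=\dot e+\alpha e,\qquad g=M^{-1}(q).
\]

\begin{property}
$M$ is symmetric and $m_1I\le M(q)\le m_2I$ for constants $m_1,m_2>0$.
\end{property}

\begin{property}
For a known regressor $Y(t,q,\dot q)\in\mathbb R^{n\times m}$ and an unknown
constant $\theta\in\mathbb R^m$,
\[
Y\theta=-g(V_m\dot q+G_r+F_d)-\ddot q_d+\alpha\dot e .
\]
Thus \eqref{plant} reads $\dot r=Y\theta+g\tau$.
\end{property}

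We adopt the usual regularity, left implicit in \cite{GB}. The matrix $M$ is
continuous. The regressor is measurable in $t$, continuous in $(q,\dot q)$,
and bounded uniformly in $t$ when $(q,\dot q)$ is bounded.

\textbf{State constraint:} $(q,\dot q)$ must stay in
$\Omega_q=\{\|q\|<\beta_1,\ \|\dot q\|<\beta_2\}$.

\textbf{Input constraint:} $\|\tau\|\le\tau_{\max}$, where $\tau_{\max}>0$.

\begin{assumption}
$q_d,\dot q_d,\ddot q_d$ are known and bounded, with
$\|q_d\|\le\alpha_1<\beta_1$ and $\|\dot q_d\|\le\alpha_2<\beta_2$.
\end{assumption}

\begin{assumption}
Some input respects both constraints and achieves $e\to0$ and $\dot e\to0$.
\end{assumption}

Assumption~2 plays no part in our proof. It is recorded because the examples
of Section~IV satisfy it. Finally, set
\[
\delta_i=\beta_i-\alpha_i,\quad \delta=\min\{\delta_1,\delta_2\},\quad
\kappa=\frac{\alpha\delta}{1+\alpha}.
\]

\section{Methodology}

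\subsection{Input Constraint Satisfaction by Saturation}

Let $\bar\tau=\tau_{\max}/\sqrt n$. The controller of \cite{GB} is
\begin{equation}\label{control}
\begin{aligned}
v&=-M(Y\hat\theta+K_1r),\\
\tau_i&=\max\{-\bar\tau,\min\{v_i,\bar\tau\}\},\quad i=1,\dots,n.
\end{aligned}
\end{equation}
The positive gain $K_1$ may depend measurably on time, with
$\|K_1\|\le\bar k$ and $x^TK_1x\ge k\|x\|^2$ for constants $k,\bar k>0$.
Writing $\Delta\tau=\tau-v$ and $\tilde\theta=\theta-\hat\theta$, we have
\begin{equation}\label{rdot}
\dot r=-K_1r+Y\tilde\theta+g\Delta\tau .
\end{equation}
The auxiliary errors $r_1$ and $r_d$ are given by
\begin{equation}\label{aux}
\dot r_1=-K_1r_1+K_2\Delta\tau,\qquad r_d=r-r_1 ,
\end{equation}
where $K_2$ is adapted as follows.

\subsection{State Constraint Satisfaction by the BLF and Averaging}

\begin{assumption}
$\|e(0)\|<\kappa$ and $\|\dot e(0)\|<\delta_2$.
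\end{assumption}

Put $w=r/(\kappa^2-\|r\|^2)$. The update laws of \cite{GB} for
$\hat\theta\in\mathbb R^m$ and $K_d,K_2\in\mathbb R^{n\times n}$ are
\begin{equation}\label{laws}
\begin{aligned}
\dot{\hat\theta}&=\Gamma Y^T(w+r_d),\\
\dot K_d&=-\Gamma_d(w+r_d)\Delta\tau^T,\\
\dot K_2&=-\Gamma_2w\Delta\tau^T ,
\end{aligned}
\end{equation}
with $\Gamma,\Gamma_d,\Gamma_2$ symmetric positive definite. (We have
corrected a transpose in the first law.) The two conditions announced in
Section~I are
\begin{gather}
\|r(0)\|<\kappa, \tag{C1}\\
(K_d+K_2)\Delta\tau=g\Delta\tau\quad\text{along the solution}. \tag{C2}
\end{gather}

\textit{Remark 1:} Condition (C1) is a hypothesis of Lemma~1 of \cite{GB},
on which the proof there rests. Condition (C2) follows from the identity
$K_d=g-K_2$, which \cite{GB} imposes as a definition in addition to
\eqref{laws}. The laws \eqref{laws} need not preserve that identity. Thus
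(C2), while automatic when the input is unsaturated, is a real restriction
during saturation. Corollary~1 gives a sufficient condition for it.

We regard \eqref{plant}--\eqref{laws} as a differential equation for
$\mu=(e,r,r_d,\tilde\theta,K_d,K_2)$ on the open set
$D=\{\mu:\|r\|<\kappa\}$. Its right-hand side is bounded on compact subsets
of $D$, uniformly in $t$. Under (C1), the basic existence and continuation
theorems \cite[Sec.~I.5]{Hale} say that there is a maximal solution
$\mu:[0,T)\to D$, and that $T=\infty$ for any maximal solution that stays in
a compact subset of $D$.

The Lyapunov function of \cite{GB} is
\begin{align*}
V&=\tfrac12\log\frac{\kappa^2}{\kappa^2-\|r\|^2}+\tfrac12\|r_d\|^2+P,\\
2P&=\tilde\theta^T\Gamma^{-1}\tilde\theta+\tr(K_d^T\Gamma_d^{-1}K_d)
+\tr(K_2^T\Gamma_2^{-1}K_2).
\end{align*}
Let $a=Y\tilde\theta+K_d\Delta\tau$ and $b=K_2\Delta\tau$. On any interval
where (C2) holds, \eqref{rdot}--\eqref{laws} give
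\begin{gather*}
\dot r=-K_1r+a+b,\qquad \dot r_d=-K_1r_d+a,\\
\dot P=-(w+r_d)^Ta-w^Tb .
\end{gather*}
Both $a$ and $b$ cancel in $\dot V=w^T\dot r+r_d^T\dot r_d+\dot P$, leaving
\begin{equation}\label{energy}
\dot V=-w^TK_1r-r_d^TK_1r_d\le-\frac{k}{\kappa^2}\|r\|^2 .
\end{equation}

\begin{theorem}
Let Assumptions 1 and 3 and (C1) hold, and let $0<\alpha\le1$. Then every
maximal solution of \eqref{plant}--\eqref{laws} that satisfies (C2) exists
for all $t\ge0$, and:
\begin{enumerate}
\item[(i)] $\|q(t)\|<\beta_1$ and $\|\dot q(t)\|<\beta_2$ for all $t$;
\item[(ii)] $\|\tau(t)\|\le\tau_{\max}$ for all $t$;
\item[(iii)] every closed-loop signal is bounded;
\item[(iv)] $e(t)\to0$, and also $\dot e(t)\to0$, as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on $[0,T)$, where $\|r\|<\kappa$, and show in (iii) that $T=\infty$.

(i) The vector $z=\alpha e$ obeys $\dot z=\alpha(r-z)$. Since
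$2z^Tr\le\|z\|^2+\|r\|^2$, we get
$\frac{d}{dt}\|z\|^2\le\alpha(\|r\|^2-\|z\|^2)$, and hence
\begin{equation}\label{average}
\begin{aligned}
\|z(t)\|^2\le{}&\exp(-\alpha t)\|z(0)\|^2\\
&+\int_0^t\alpha\exp(-\alpha(t-s))\|r(s)\|^2\,ds .
\end{aligned}
\end{equation}
The weights on the right have total mass one and $\|z(0)\|<\kappa$, so
$\|z\|<\kappa$. Therefore
\[
\|e\|<\kappa/\alpha<\delta,\qquad \|\dot e\|=\|r-z\|<2\kappa\le\delta ,
\]
the last step because $\alpha\le1$. Assumption~1 now gives (i).

(ii) By \eqref{control}, $\|\tau\|^2\le n\bar\tau^2=\tau_{\max}^2$.

(iii) Each term of $V$ is nonnegative, and so is at most $V(0)$ by
\eqref{energy}. This bounds $r_d,\tilde\theta,K_d,K_2$ and gives
$\kappa^2-\|r\|^2\ge\kappa^2\exp(-2V(0))$. As $e$ is bounded too, $\mu$
stays in a compact subset of $D$. Hence $T=\infty$, and $\dot\mu$ and all
signals in \eqref{control}--\eqref{laws} are bounded.

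(iv) By \eqref{energy}, $\int_0^\infty\|r\|^2dt\le\kappa^2V(0)/k$. Dominated
convergence in \eqref{average}, with majorant $\alpha\|r\|^2$, gives
$e\to0$.

For the velocity error, $\frac{d}{dt}\|r\|^4=4\|r\|^2r^T\dot r$ is
integrable, since $r^T\dot r$ is bounded. So $\|r\|$ has a limit, which is
zero because $\|r\|^2$ is integrable. Thus $\dot e=r-\alpha e\to0$.
\end{proof}

The next result, which is not needed for Theorem~1, replaces (C2) by an
inequality that can be checked in advance from a bound on $\|\theta\|$. Let
$\bar Y$ be the supremum of $\|Y\|$ over $t\ge0$ and
$(q,\dot q)\in\Omega_q$.

\begin{corollary}
Let Assumptions 1 and 3 and (C1) hold, let $0<\alpha\le1$, and suppose that
\begin{equation}\label{feasible}
m_2\Big[\bar Y\Big(\|\theta\|+\sqrt{2\|\Gamma\|V(0)}\Big)
+\bar k\kappa\Big]<\bar\tau .
\end{equation}
Then every maximal solution has $\Delta\tau\equiv0$, so (C2) and the
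conclusions of Theorem~1 hold.
\end{corollary}

\begin{proof}
The proof of (i) did not use (C2), so on $[0,T)$
\[
\|v\|\le h:=m_2(\bar Y\|\hat\theta\|+\bar k\kappa).
\]
Since $\|\tilde\theta\|^2\le2\|\Gamma\|V$, \eqref{feasible} gives
$h(t)<\bar\tau$ whenever $V(t)\le V(0)$, in particular at $t=0$. Suppose the
continuous function $h$ first reaches $\bar\tau$ at $t_1$. Then
$\Delta\tau=0$ on $[0,t_1]$, so \eqref{energy} gives $V(t_1)\le V(0)$ and
$h(t_1)<\bar\tau$, a contradiction.
\end{proof}

\section{Counterexamples}

To see that neither (C1) nor (C2) can be omitted, consider the unit mass
$\ddot q=\tau$, with
\[
n=1,\quad Y=\alpha\dot e-\ddot q_d,\quad \theta=1,\quad \alpha=\tfrac12,
\]
and $K_1=\Gamma=\Gamma_d=\Gamma_2=1$. This $\alpha$ lies in the range allowed
in \cite{GB}. Both examples have $\delta_1=\delta_2=1$, so $\kappa=1/3$, and
both satisfy Assumptions 1--3.

\textbf{Without (C1).} Take $q_d\equiv0$, $\alpha_i=0$, $\beta_i=1$ and
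$\tau_{\max}=2$. The closed-loop equations are autonomous, and they are
smooth near the point
\[
(q,\dot q,\hat\theta,r_1,K_d,K_2)=(0,1,-4,0,1,0),
\]
where $r=1\ne\kappa$ and $v=1<\tau_{\max}$. Consider the solution through
this point at $t=0$. For small $|t|$ it is unsaturated, so $K_d+K_2=1=g$. At
$t=0$ we have $\ddot q=1$ and $\frac{d}{dt}(q^2+\dot q^2)=2$. Hence, for
small $\varepsilon>0$,
\[
|q(-\varepsilon)|<\kappa,\quad (q^2+\dot q^2)(-\varepsilon)<1,\quad
\dot q(\varepsilon)>1 .
\]
Take the state at $-\varepsilon$ as the initial state. Assumptions 1 and 3
hold. So does Assumption~2: the feedback $\tau=-q-\dot q$ drives the state
to zero without increasing $q^2+\dot q^2$, and has $|\tau|<\sqrt2$. Yet
under \eqref{control}--\eqref{laws} the velocity exceeds $\beta_2$ after
time $2\varepsilon$. Conclusion (i) fails, although even the full identity
$K_d=g-K_2$ holds up to that time.

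\textbf{Without (C2).} Take $q_d=t^2\exp(-t)$, $\alpha_i=1$, $\beta_i=2$,
$\tau_{\max}=1/10$ and $q(0)=\dot q(0)=0$. Both $2t\exp(-t)$ and $q_d$ lie
in $[0,1)$, their difference is $\dot q_d$, and $\ddot q_d$ is bounded. This
gives Assumption~1. The input $\tau\equiv0$ verifies Assumption~2.
Assumption~3 and (C1) hold because $e(0)=\dot e(0)=0$.

Any input with $|\tau|\le1/10$ gives $|\dot q(1)+q(1)/2|\le1/8$, whereas
$\dot q_d(1)+q_d(1)/2=\frac32\exp(-1)>\frac12$. Thus $|r(1)|>3/8>\kappa$.
So $T\le1$, whatever the initial controller state: the closed loop has no
global solution in $D$.

Nor can a solution pass through the barrier. Suppose that the state is
continuous up to and including the first time $t_*$ at which $|r|=\kappa$.
Since $r$ is Lipschitz, $w$ has constant sign and a divergent integral just
before $t_*$. By \eqref{laws}, continuity of $\hat\theta$ forces $Y(t_*)=0$,
and continuity of either $K_2$ or $K_d$ forces $\Delta\tau(t_*)=0$. But
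$Y(t_*)=0$ gives $|v(t_*)|=1/3>\tau_{\max}$, a contradiction. The same
argument applies if one of the two gain laws is replaced by the identity
$K_d+K_2=g$.

\section{Conclusion}

Under the conditions (C1) and (C2) on which the original argument relies,
the theorem of \cite{GB} follows for all $0<\alpha\le1$ from the dissipation
inequality \eqref{energy} and the averaging inequality \eqref{average}.
Neither condition can be dropped, even when a feasible input exists. The
torque bound \eqref{feasible} secures (C2), but does so by excluding
saturation. A checkable condition under which this controller may saturate
and still track is not provided here.

\end{document}
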